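# Learning Mixed Multinomial Logits under Markov Type Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for learning a mixed multinomial logit (MMNL) model from repeated choices assume that each decision maker keeps one type throughout the panel. We let types switch. The menu is fixed, and each decision maker follows her own unknown time-homogeneous Markov chain on the types, leaving her current type with probability at most $\rho$ per choice. The chains need not be stationary or reversible.

For every fixed $\rho<1/2$ and every fixed total variation separation between types, we recover all choice probability vectors, the initial weights and the average switching probabilities from panels of logarithmic length. The running time is polynomial in the number of items, the inverse of the smallest weight and the inverse accuracy. No linear independence is needed.

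More generally, for $\rho$ bounded away from $1/2$, one condition number $\Lambda$ governs each set of types. Time $\Lambda^{O(1)}$, times a polynomial in the other parameters, suffices, and $\Omega(\Lambda)$ choices are necessary under the worst switching pattern. The constant $1/2$ is sharp. At $1/2$ the types need not be identifiable. Above it, fitting a hidden Markov model to the choices is as hard as learning parities with noise.

## 1 Introduction

An MMNL model describes a population by a collection of types, each choosing according to its own logit model [McFadden and Train, 2000]. Market shares on one menu generally do not determine the types. Hu, Simchi-Levi and Yan [2022] therefore use repeated choices. They compare the empirical choice distributions of different decision makers and pool those that look alike.

This requires a decision maker's type to stay fixed over her whole record. Their grocery panels average between 61 and 403 purchases per household, and changing latent states are a standard feature of marketing models [Netzer et al., 2008]. If types follow a common irreducible Markov chain, all empirical choice distributions converge to the same limit, and longer records do not help.

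Looking for stretches without a switch does not resolve the difficulty. Recognizing one of $K$ types can take order $\log K$ choices. With switching probability $0.4$, a type lasts $2.5$ choices on average, and the switching times are hidden.

This paper makes three contributions. First, we show how to undo switching. Deleting choices at random makes the types switch faster, in a way that depends analytically on the deletion rate. When the switching probability is below $1/2$, we can extrapolate this dependence to a panel with no switching at all. Second, we use this to recover separated types, at a cost that is optimal up to a polynomial for every set of types under worst-case switching. Third, we show that $1/2$ is a threshold for both identification and computation.

### 1.1 Preliminaries

There is a fixed menu $[M]=\{1,\dots,M\}$ with feature vectors $\boldsymbol z_x$. Type $k\in[K]$ has a preference vector $\boldsymbol\beta_k$ and chooses item $x$ with probability
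$$q_k(x)=\frac{\exp(\boldsymbol\beta_k^\top\boldsymbol z_x)}{\sum_y\exp(\boldsymbol\beta_k^\top\boldsymbol z_y)}.$$
We place no restriction on the features and allow limits of logit vectors, so the $q_k$ are arbitrary probability vectors.

Decision makers are independent and identically distributed. Each has a transition matrix $P$ on $[K]$ and an initial type $S_1$, with an arbitrary joint distribution. Given these, her types $S_1,S_2,\dots$ form a Markov chain with matrix $P$. Given the types, her choices $X_t\sim q_{S_t}$ are independent. We observe only $X_1,\dots,X_T$. The targets are the $q_k$ and
$$\alpha_k=\Pr[S_1=k],\qquad \bar P_{kl}=\Pr[S_2=l\mid S_1=k].$$
The model of Hu et al. is the case $P=I$.

We write TV for total variation distance. Running times count operations on real numbers, with symmetric eigendecomposition available at polynomial cost.

### 1.2 Background

#### 1.2.1 Related Work

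Jagabathula et al. [2020] fit aggregate MMNL shares by the Frank–Wolfe method. Hu et al. [2022] modify that method to recover individual types, assuming $M\ge K$ and separation in Kolmogorov–Smirnov distance. For general mixtures of discrete distributions, Rabani et al. [2014] use $2K-1$ draws per individual, with sample size exponential in $K$; see also Li et al. [2015]. Liu and Li [2022] and Diakonikolas and Kane [2024] handle moments of logarithmic order implicitly, in polynomial time, for Gaussian mixtures and related models. None of these works allows an individual's component to change.

#### 1.2.2 Hidden Markov Models

When everyone shares one matrix $P$, our model is a hidden Markov model (HMM). An HMM with an invertible ergodic transition matrix and distinct output distributions is identifiable [Alexandrovich et al., 2016]. General HMMs, however, encode noisy parities [Kearns et al., 1994; Mossel and Roch, 2005].

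The classical polynomial-time algorithms need well-conditioned, linearly independent output distributions [Mossel and Roch, 2005; Hsu et al., 2012; Anandkumar et al., 2012]. For $K>M$, Bhaskara et al. [2019] treat randomly perturbed parameters. Sharan et al. [2017] treat random outputs and sparse, well-conditioned chains with little mass on short cycles. Our chains put most of their mass on self-loops, and our outputs are worst-case subject to separation. Other algorithms use conditional queries, which panel data do not provide [Kakade et al., 2023; Liu and Moitra, 2024].

We know of no earlier polynomial bound for our class, even with a shared matrix. With personal matrices, the observed process need not be a finite-state HMM.

Adding noise and extrapolating to zero noise is the idea behind simulation–extrapolation [Cook and Stefanski, 1994] and quantum error mitigation [Temme et al., 2017]. The stability of analytic extrapolation is classical; see Demanet and Townsend [2019]. Our contribution here is to show that random deletion supplies such a noise parameter for an unknown hidden chain, and to determine the range and cost of the extrapolation.

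#### 1.2.3 Motivation

Substitution after a price change is governed by the type a customer has when she chooses. Averaging her choices across types changes the estimated substitution pattern, even when the estimated market shares are exact. Appendix B gives a consequence for pricing that does not require finitely many types.

### 1.3 Main Results

**Definition 1.** A model is *$(a,\Delta,\rho)$-standard* if

1. $\alpha_k\ge a>0$ for all $k$;
2. $\mathrm{TV}(q_k,q_l)\ge\Delta>0$ for all $k\ne l$;
3. every decision maker's matrix satisfies $P_{kk}\ge1-\rho$ for all $k$.

Condition 1 gives $K\le1/a$. Condition 2 is weaker than Kolmogorov–Smirnov separation. Since $\rho$ is only an upper bound, we take $\rho>0$.

**Definition 2.** The *condition number* of $q_1,\dots,q_K$ at switching probability $\rho$ is
$$\Lambda=\min_{t\ge1}\max\{\kappa_t,\ e^{\rho t}\},\qquad 
\kappa_t=\sup_{v\ne0}\frac{\|v\|_1}{\big\|\sum_kv_kq_k^{\otimes t}\big\|_1}\in[1,\infty].$$

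Here $\kappa_t$ measures how poorly $t$ choices distinguish mixtures of the types. It is nonincreasing in $t$, because marginalization contracts $\ell_1$. The term $e^{\rho t}$ reflects how rarely a type survives $t$ choices.

**Theorem 1.** *Fix $\gamma\in(0,1)$, and consider an $(a,\Delta,\rho)$-standard model with $\rho\le(1-\gamma)/2$. Suppose we are given $a,\Delta,\rho$, numbers $\epsilon,\delta\in(0,1)$, and a bound $\bar\Lambda\ge\max\{2,\Lambda\}$. Put*
$$\Gamma=\frac{M\bar\Lambda}{a\Delta\epsilon\delta}.$$
*Algorithm 2 uses $\Gamma^{O_\gamma(1)}$ time and decision makers, and $T=O_\gamma(\Delta^{-2}\log(2/a)+\log\Gamma)$ choices from each. With probability at least $1-\delta$ it returns $K$ and estimates that, after relabeling, satisfy*
$$\|\hat q_k-q_k\|_1\le\epsilon,\qquad\|\hat\alpha-\alpha\|_1\le\epsilon,\qquad\|\hat P_{k\cdot}-\bar P_{k\cdot}\|_1\le\epsilon\qquad\text{for all }k.$$
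*The choice $\bar\Lambda=2(4/a)^{2\rho/\Delta^2}$ is always valid.*

The algorithm is therefore polynomial for each fixed $\Delta$ and $\rho<1/2$. It is also polynomial in $1/\Delta$ when $\rho=O(\Delta^2)$. In both cases the allowed switching probability is independent of $K$.

A polynomial dependence on $\Lambda$ is necessary for every set of types.

**Theorem 2.** *Let $q_1,\dots,q_K$ be distinct, with $K\ge2$, and let $0<\rho<1/2$. There are two models with these types, weights at least $1/(2K)$ and switching probabilities at most $\rho$, whose weight vectors are at $\ell_1$ distance $1$. Distinguishing them with probability $2/3$ requires at least $\Lambda/9$ choices in total. This holds even if the $q_k$ are known, and however the choices are divided into panels.*

To state the threshold, consider $(1/(2K),1/2,\rho)$-standard models with a shared transition matrix. The *fitting problem* is as follows. Given $K$, a horizon $H$ and access to panels of any length, output with probability $2/3$ an HMM whose first $H$ outputs are within TV distance $1/100$ of the true law.

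**Theorem 3.** *Fix $\rho\in(0,1]$.*

1. *If $\rho<1/2$, the fitting problem is solvable in time polynomial in $K,M,H$.*
2. *If $\rho\ge1/2$, the types in this class need not be identifiable, even from infinite panels.*
3. *If $\rho>1/2$, a polynomial-time algorithm for the fitting problem would learn parities in polynomial time from uniform examples with noise rate $1/4$.*

Section 2 shows how to remove switching. Section 3 constructs the statistics from which the types are recovered. Section 4 outlines the analysis, and Appendix A contains the proofs.

## 2 Thin-and-Extrapolate Algorithm

A *frozen panel* of length $L$ with break $\ell\le L$ consists of $\ell$ independent choices from $q_{S_1}$, followed by $L-\ell$ independent choices from $q_{S_2}$. Unless we specify a break, $\ell=L$. Frozen panels are not observed. We want to estimate the mean, over a frozen panel, of a possibly randomized function $\phi:[M]^L\to[-1,1]$.

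Write $P=(1-\rho)I+\rho Q$, where $Q$ is stochastic. Suppose that between two readings we skip a geometric number of periods with mean $\lambda$. The types at successive readings then have transition matrix
$$P_z=P\big((1+\lambda)I-\lambda P\big)^{-1}=P\,(1-z)(I-zQ)^{-1},\qquad z=\frac{\lambda\rho}{1+\lambda\rho}.\tag{1}$$
The right side is analytic in $|z|<1$. At $z=-\rho/(1-\rho)$ it equals $I$, *whatever $Q$ is*. That point lies inside the disc exactly when $\rho<1/2$.

**Algorithm 1: Thin and Extrapolate**

**Input:** $\phi,L,\ell$, tolerance $\tau\in(0,1)$, failure probability $\delta'$.

1. Set
$$r=\frac\rho{1-\rho},\qquad J=\Big\lceil\frac6\gamma\Big(\frac{12\rho L}\gamma+\log\frac9{\gamma\tau}\Big)\Big\rceil.$$
For $i=0,\dots,J$, set $z_i=ir\gamma/(8J)$ and $w_i=\prod_{j\ne i}\frac{-r-z_j}{z_i-z_j}$.
2. For each $i$, take $\lceil18\|w\|_1^2\tau^{-2}\log(2(J+1)/\delta')\rceil$ new decision makers. For each of them:
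   - Read $X_1$.
   - Before each further reading except number $\ell+1$, skip an independent geometric number of periods with mean $z_i/(\rho(1-z_i))$.
   - Evaluate $\phi$ on the first $L$ readings, using $0$ if the panel runs out.
3. Let $\hat\Psi_i$ be the average of these values.

**Output:** $\sum_iw_i\hat\Psi_i$.

**Theorem 4.** *Assume only Condition 3 of Definition 1, with $\rho\le(1-\gamma)/2$. With panels of length $T=O_\gamma(L+\log(1/\tau))$, Algorithm 1 estimates the frozen mean of $\phi$ within $\tau$ with probability at least $1-\delta'$. It uses $(2e^{\rho L}/\tau)^{O_\gamma(1)}\log(2/\delta')$ decision makers. The same holds on any type space, provided each transition kernel stays put with probability at least $1-\rho$.*

## 3 Probe Construction Algorithm

Theorem 4 gives access to means of bounded functions. We must choose polynomially many such functions, since estimating the probabilities of all $M^n$ choice sequences would be too expensive. We fix $\bar K=\lfloor1/a\rfloor$ and
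$$n=\min\Big\{\Big\lfloor\frac{\log\bar\Lambda}\rho\Big\rfloor,\Big\lceil\frac{2\log(4/a)}{\Delta^2}\Big\rceil\Big\},\qquad\xi=\frac a{4\bar\Lambda},\qquad\eta=\frac\xi{4n^2\bar K},\qquad p=\frac\xi{4nM},$$
$$m_*=\Big\lceil C_0\bar K\log\frac{\bar KMn}{\xi\delta}\Big\rceil,\qquad\sigma=\frac{p\eta\xi}{8n^2m_*^2(M+1)^5},$$
where $C_0$ is a large absolute constant.

### 3.1 Gram Matrix

Let $\mathcal H=\mathbb R^K$, with inner product $\langle u,v\rangle=\sum_k\alpha_ku_kv_k$. Let $D_x$ multiply coordinate $k$ by $q_k(x)$, and put $D_0=I$. These operators are self-adjoint contractions. For a word $h=x_1\cdots x_t$, put
$$W(h)=D_{x_t}\cdots D_{x_1}\mathbf 1,\qquad\pi(h)=\langle\mathbf 1,W(h)\rangle.$$
Thus $\pi$ is the law of a frozen panel.

A *probe* is a randomized function $f:[M]^n\to[-1,1]$. Its *profile* $\mu_f=\sum_h\mathbb E[f(h)]W(h)$ lists its mean under each type.

Given probes $f_1\equiv1,f_2,\dots,f_m$, define $U:\mathbb R^m\to\mathcal H$ by $Uc=\sum_ic_i\mu_{f_i}$, and put
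$$V=[D_0U,D_1U,\dots,D_MU].$$
Each entry $\langle D_x\mu_f,D_y\mu_g\rangle$ of $V^*V$ is a frozen mean of length $2n+2$. To see this, evaluate $f$ and $g$ independently on disjoint blocks, and multiply by the indicators that the two remaining choices are $x$ and $y$. An index $0$ means that the indicator is omitted.

Let $\hat G$ be a symmetric estimate of $V^*V$. We call it *accurate* if $\|\hat G-V^*V\|\le\sigma^2$ in operator norm. Put $F=(\hat G+2\sigma^2I)^{1/2}$, with column blocks $F_0,\dots,F_M$.

### 3.2 Probe Construction

**Fitting a history.** We define a distribution $R$ on words recursively. For $h=x_1\cdots x_t$, let $p_i=R(x_i\mid x_1\cdots x_{i-1})$. Fix $c_0=e_1$ and solve the least-squares problem
$$\mathcal L(h)=\min_{c_1,\dots,c_t}\sum_{i=1}^t\|\mathbf r_i\|^2,\qquad\mathbf r_i=F_0c_i-F_{x_i}c_{i-1}/p_i.\tag{2}$$
Let $c(h)=c_t$ at the optimum. For the empty word, $c=e_1$ and $\mathcal L=0$. Set
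$$b_x(h)=\max\{0,\langle F_0e_1,F_xc(h)\rangle\},\qquad R(x\mid h)=(1-Mp)\frac{b_x(h)}{\sum_yb_y(h)}+p,$$
reading the fraction as $1/M$ if its denominator vanishes.

Call $h$ *good* if $\mathcal L(h)\le\eta^2$, and *bad* otherwise. Every extension of a bad word is bad.

**Using the residuals.** For $h\in[M]^n$, invertibility of $F$ gives $\mathcal L(h)>0$. For each $t\le n$, form a vector with $M+1$ blocks. Block $0$ is $\mathbf r_t$. If $t<n$, block $x_{t+1}$ is $-\mathbf r_{t+1}/p_{t+1}$. All other blocks are zero. Multiply this vector by $p/\sqrt{\mathcal L(h)}$ to obtain
$$y_t(h)\in\mathbb R^{m(M+1)^2},\qquad\|y_t(h)\|\le1.$$

Draw independent uniform signs $\theta_{t,j}$, once. The new probe acts on an input word as follows. It picks a time $t$ and a coordinate $j$ uniformly. It keeps the first $t$ symbols of the input and extends them to a word $h'\in[M]^n$ by sampling from $R$. It outputs $\theta_{t,j}\,y_t(h')_j$.

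Evaluating this probe takes polynomial time and uses only $F$ and $\theta$. It does not call earlier probes.

### 3.3 Algorithm and Properties

The final step uses the matrices $G_x=U^*D_xU$ for $0\le x\le M$, and $G_\to=U^*\bar PU$. The entries of $G_\to$ are frozen means of length $2n$ with break $n$. Let $\psi(t)$ equal $0$ for $t\le0$, $t/\sigma^3$ on $[0,\sigma^2]$, and $t^{-1/2}$ for $t\ge\sigma^2$.

**Algorithm 2: Learning the Types**

1. Start with $f_1\equiv1$. For $m=1,\dots,m_*$, estimate every entry of $V^*V$ by Algorithm 1 with tolerance $\sigma^2/(m(M+1))$, and append the probe of Section 3.2. Halt if $\hat G+2\sigma^2I$ is not positive definite.
2. For the final list of probes, estimate the $G_x$ (symmetrically) and $G_\to$, with the tolerance in Lemma 3. Put $\hat Y=\psi(\hat G_0)$.
3. Draw $\zeta$ uniformly from $[1,2]^M$. Let $\hat o_k$ be the unit eigenvectors of $\sum_{x=1}^M\zeta_x\hat Y\hat G_x\hat Y$ with eigenvalues above $1/2$. Choose their signs so that $\hat o_k^\top\hat Y\hat G_0e_1\ge0$.
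4. Set
$$\hat q_k(x)=\hat o_k^\top\hat Y\hat G_x\hat Y\hat o_k,\qquad\hat\alpha_k=(\hat o_k^\top\hat Y\hat G_0e_1)^2,\qquad\hat P_{kl}=\sqrt{\hat\alpha_l/\hat\alpha_k}\ \hat o_k^\top\hat Y\hat G_\to\hat Y\hat o_l.$$

**Output:** these estimates, with negative entries set to zero and each probability vector renormalized.

**Discussion.** Steps 2–4 are the usual joint diagonalization step [Anandkumar et al., 2012]. Step 1 borrows two ideas from learning with queries. One is to solve a convex program at prediction time to prevent errors from compounding [Liu and Moitra, 2024; Golowich et al., 2025]. The other is to measure progress by a determinant, as in barycentric spanners and elliptical potential arguments [Awerbuch and Kleinberg, 2008; Golowich et al., 2025].

## 4 Theory of the Algorithm

**Provable Convergence.** Call a round of Step 1 *settled* if bad words of length $n$ have $R$-probability at most $\xi/2$. The next two lemmas show that an accurate round either has enough probes or is likely to make progress.

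**Lemma 1.** *If $\kappa_n\le\bar\Lambda$ and a round is accurate and settled, then $UU^*\succeq\sigma^2I$.*

**Lemma 2.** *If a round is accurate and not settled, then with probability at least $1/2$ over the signs, the new probe at least doubles $\det(UU^*+\sigma^2I)$.*

The determinant can double only a limited number of times. Once the profiles span $\mathcal H$, the types can be read off.

**Lemma 3.** *Suppose the final probes satisfy $UU^*\succeq\sigma^2I$. There is a tolerance $\tau=\Gamma^{-O(1)}$ such that entrywise errors at most $\tau$ in Step 2 give the conclusions of Theorem 1 with probability at least $1-\delta/4$.*

**Sample Complexity.** Theorems 1 and 2 reduce the sample complexity to the size of $\Lambda$. The following bounds show that $\rho\asymp\Delta^2$ is the limit for a polynomial bound with a fixed exponent.

**Proposition 1.** *Let $0<\rho<1/2$ and $\chi=\rho/\Delta^2$.*

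1. *For $\Delta$-separated types, $\kappa_t\le2$ whenever $t\ge2\Delta^{-2}\log(4K)$. Hence $\Lambda\le2(4K)^{2\chi}$.*
2. *There are absolute constants $c,C>0$ such that, if $\chi\ge C$, there are $\Delta$-separated sets with arbitrarily large $K$ and $\Lambda\ge K^{c\sqrt\chi/\log\chi}$.*

## 5 Conclusion

Separated types can be learned from repeated choices without keeping anyone's type fixed. Under time-homogeneous Markov switching, it is enough that a type is kept with probability bounded above $1/2$.

The exponents in Theorem 1 are large and grow as $\rho$ approaches $1/2$, and we make no claim of practical efficiency. We have not treated menus or transition matrices that change with time. Proposition 1 also leaves a gap in the worst-case size of $\Lambda$ as a function of $\rho/\Delta^2$.

## A Proofs

### A.1 Proof of Theorem 4

Let $\bar\phi(k_1,\dots,k_L)\in[-1,1]$ be the mean of $\phi$ when reading $i$ is drawn from $q_{k_i}$. For complex $|z|<1$, define
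$$\Psi(z)=\mathbb E_{(P,S_1)}\sum_{k_2,\dots,k_L}\bar\phi(k_1,\dots,k_L)\prod_{i=1}^{L-1}P^{(i)}_{k_ik_{i+1}},$$
where $k_1=S_1$, $P^{(\ell)}=P$, and $P^{(i)}=P_z$ for $i\ne\ell$.

By (1), $\Psi(z_i)$ is the mean in Step 2 for an infinite panel. Since $(1+r)(I+rQ)^{-1}=P^{-1}$, we have $P_{-r}=I$. Thus $\Psi(-r)$ is the frozen mean.

**Growth.** The series for $(I-zQ)^{-1}$ shows that $\Psi$ is analytic and that the absolute row sums of $P_z$ are at most $(1+|z|)/(1-|z|)$. Put $r'=r(1+\gamma/2)$. From $r\le\min\{2\rho,1-\gamma\}$ we get $r'\le\min\{3\rho,1-\gamma/2\}$. Hence, on $|z|=r'$,
$$|\Psi(z)|\le\Big(1+\frac{2r'}{1-r'}\Big)^L\le e^{12\rho L/\gamma}.$$

**Interpolation.** The nodes lie in $[0,b]$, where $b=r\gamma/8$. Hermite's remainder formula gives
$$\Psi(-r)-\sum_iw_i\Psi(z_i)=\frac1{2\pi\mathrm i}\oint_{|z|=r'}\frac{\Psi(z)}{z+r}\prod_{j=0}^J\frac{-r-z_j}{z-z_j}\,dz.$$
Each factor of the product has modulus at most
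$$\frac{r+b}{r'-b}=1-\frac{2\gamma}{8+3\gamma}\le e^{-\gamma/6}.$$
Also $r'/(r'-r)\le3/\gamma$. The remainder is therefore at most $(3/\gamma)e^{12\rho L/\gamma-\gamma J/6}\le\tau/3$.

**Weights.** The nodes have spacing $b/J$, so
$$\|w\|_1\le\sum_{i=0}^J\frac{(r+b)^J}{(b/J)^J\,i!\,(J-i)!}\le\Big(\frac{2e(r+b)}b\Big)^J\le\Big(\frac{49}\gamma\Big)^J=\Big(\frac{2e^{\rho L}}\tau\Big)^{O_\gamma(1)}.$$

**Finite data.** Since $b\le\rho/4\le1/8$, every skip has mean at most $1/3$. Each period is thus read with probability at least $3/4$. For $T\ge2L+8\log(3\|w\|_1/\tau)$, Hoeffding's inequality bounds the probability of running out by
$$e^{-(T-1)/8}\le\frac{\tau}{3\|w\|_1}.$$
The same inequality puts every $\hat\Psi_i$ within $\tau/(3\|w\|_1)$ of its expectation, with probability at least $1-\delta'$. The interpolation, truncation and sampling errors sum to at most $\tau$.

On a general type space, replace sums by integrals and absolute row sums by total variation norms of kernels. Nothing else changes. ∎

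### A.2 Proofs for Provable Convergence

In an accurate round, $E=F^2-V^*V$ satisfies $\sigma^2I\preceq E\preceq3\sigma^2I$. Put $\Phi=VF^{-1}$. Then
$$F\succeq\sigma I,\qquad\|\Phi\|\le1,\qquad\Phi F_x=D_xU,\qquad\|F_x^\top-(D_xU)^*\Phi\|\le\sqrt3\,\sigma.\tag{3}$$
The first three statements follow from the definitions. For the last, $F-V^*\Phi=EF^{-1}$, and $\|E^{1/2}F^{-1}\|\le1$ because $E\preceq F^2$.

We write $h_{\le i}$ for the prefix of $h$ of length $i$.

#### A.2.1 Proof of Lemma 1

**Good words are represented well.** Let $h=x_1\cdots x_t$ be good, and take the optimizer in (2). Since $F\succeq\sigma I$ and $\|\mathbf r_t\|\le\eta$, we have $\|c(h)\|\le\eta/\sigma$. This bound also holds for the empty word.

By (3), $\Phi\mathbf r_i=Uc_i-D_{x_i}Uc_{i-1}/p_i$. Multiplying by $R(h_{\le i})$ and telescoping gives
$$R(h)Uc(h)-W(h)=\sum_{i=1}^tR(h_{\le i})\,D_{x_t}\cdots D_{x_{i+1}}\Phi\mathbf r_i.$$
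Here $\|\Phi\mathbf r_i\|\le\eta$. Moreover
$$\|D_{x_t}\cdots D_{x_{i+1}}\|\le\sum_k\prod_{j>i}q_k(x_j),$$
and the right side sums to $K$ over all suffixes. Therefore
$$\sum_{h\in[M]^t\text{ good}}\|R(h)Uc(h)-W(h)\|\le tK\eta.\tag{4}$$

**Bad words are rare under $\pi$.** For good $h$,
$$\big|\langle F_0e_1,F_xc(h)\rangle-\langle\mathbf 1,D_xUc(h)\rangle\big|\le\|E\|\,\|c(h)\|\le3\sigma\eta.$$
Also $\sum_{x=1}^M|\langle\mathbf 1,D_xu\rangle|\le\|u\|$ for every $u$. Taking positive parts cannot increase the distance to a nonnegative vector. Since $3M\sigma\le1$, (4) gives, for $t<n$,
$$\sum_{h\in[M]^t\text{ good}}\ \sum_x|R(h)b_x(h)-\pi(hx)|\le tK\eta+3M\sigma\eta\le nK\eta.$$

For nonzero nonnegative vectors $u,v$, the triangle inequality gives
$$\|v\|_1\,\mathrm{TV}\big(u/\|u\|_1,\ v/\|v\|_1\big)\le\|u-v\|_1.\tag{5}$$
If $u=0$, the same bound holds with any probability vector in place of $u/\|u\|_1$. Including the uniform part of $R$, we obtain
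$$\sum_{h\in[M]^t\text{ good}}\pi(h)\,\mathrm{TV}\big(\pi(\cdot\mid h),R(\cdot\mid h)\big)\le nK\eta+Mp\le\frac\xi{2n}.$$

Generate words of length $n$ from $\pi$ and $R$, coupling each symbol maximally while the prefixes agree. If the $\pi$-word is bad, then either the $R$-word is bad or the words first disagree immediately after a common good prefix. The round is settled, so
$$\pi(\text{bad})\le\frac\xi2+n\cdot\frac\xi{2n}=\xi.$$

**The profiles span.** For $u\in\mathcal H$, the bound $\kappa_n\le\bar\Lambda$ gives
$$\sum_{h\in[M]^n}|\langle u,W(h)\rangle|\ge\frac1{\bar\Lambda}\sum_k\alpha_k|u_k|\ge\frac{\sqrt a}{\bar\Lambda}\|u\|.$$
By (4), good words contribute at most $nK\eta\|u\|+(\eta/\sigma)\|U^*u\|$ to the left side. Bad words contribute at most $\xi\|u\|_\infty\le\xi\|u\|/\sqrt a$.

Both $nK\eta$ and $\xi/\sqrt a$ are at most $\sqrt a/(4\bar\Lambda)$. Hence
$$\frac\eta\sigma\|U^*u\|\ge\frac{\sqrt a}{2\bar\Lambda}\|u\|\ge\eta\|u\|.$$
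This proves $UU^*\succeq\sigma^2I$. ∎

#### A.2.2 Proof of Lemma 2

Put $B=UU^*+\sigma^2I$ and $\|u\|_B^2=\langle u,Bu\rangle$, and define $\|u\|_{B^{-1}}$ similarly. For block vectors $y=(y^{(0)},\dots,y^{(M)})$, let
$$\mathcal Y=\Big\{y:\sum_{x=0}^MF_x^\top y^{(x)}=0\Big\},\qquad Zy=\sum_{x=0}^MD_x\Phi y^{(x)}.$$
The normal equations of (2) say exactly that every $y_t(h)$ lies in $\mathcal Y$.

**The residuals are nearly orthogonal to the current profiles.** For $y\in\mathcal Y$, (3) gives $\|Zy\|\le\sqrt{M+1}\,\|y\|$ and
$$\|U^*Zy\|=\Big\|\sum_x\big((D_xU)^*\Phi-F_x^\top\big)y^{(x)}\Big\|\le\sigma\sqrt{3(M+1)}\,\|y\|.$$
Thus
$$\|Zy\|_B\le2\sigma\sqrt{M+1}\,\|y\|\qquad(y\in\mathcal Y).\tag{6}$$

**The residuals correlate with the true likelihoods.** Fix $h\in[M]^n$, and put $\widetilde W_t=W(h_{\le t})/R(h_{\le t})$. Since $\widetilde W_{t+1}=D_{x_{t+1}}\widetilde W_t/p_{t+1}$, the following sum telescopes:
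$$\sum_{t=1}^n\langle Zy_t,\widetilde W_t\rangle=\frac p{p_1\sqrt{\mathcal L(h)}}\langle\Phi\mathbf r_1,D_{x_1}Ue_1\rangle.$$
Expand one factor in $\mathcal L(h)=\sum_t\langle\mathbf r_t,\mathbf r_t\rangle$ using (2). The normal equations remove all terms in $c_1,\dots,c_n$, leaving
$$\mathcal L(h)=-\langle\mathbf r_1,F_{x_1}e_1\rangle/p_1.$$
Using (3), $\|\mathbf r_1\|\le\sqrt{\mathcal L(h)}$ and $p\le p_1$, we get
$$-\sum_t\langle Zy_t,\widetilde W_t\rangle\ge p\sqrt{\mathcal L(h)}-2\sigma.\tag{7}$$

Now average over $h\sim R$. The round is not settled, so the right side of (7) has mean at least $p\eta\xi/2-2\sigma\ge p\eta\xi/4$. Define
$$\mu_{t,j}=\sum_{g\in[M]^t}\mathbb E_R\big[y_t(h)_j\mid h_{\le t}=g\big]\,W(g),$$
and let $\Pi$ be the orthogonal projection onto $\mathcal Y$. The probability $R(g)$ cancels the denominator in $\widetilde W_t$. Hence the left side of (7) has mean $-\sum_{t,j}\langle Z\Pi e_j,\mu_{t,j}\rangle$. By (6) and Cauchy–Schwarz,
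$$\sum_{t,j}\|\mu_{t,j}\|_{B^{-1}}\ge\frac{p\eta\xi}{8\sigma\sqrt{M+1}}\ge\nu^2,$$
where $\nu=nm(M+1)^2$ is the number of pairs $(t,j)$. Some pair therefore has $\|\mu_{t,j}\|_{B^{-1}}\ge\nu$.

**The determinant grows.** The new probe has profile $\mu=\nu^{-1}\sum_{t,j}\theta_{t,j}\mu_{t,j}$. Fix all signs except that of the pair just found. The two possible values of $\mu$ are at distance at least $2$ in the $B^{-1}$ norm, so one has norm at least $1$. Finally,
$$\det(B+\mu\mu^*)=(1+\|\mu\|_{B^{-1}}^2)\det B.\qquad∎$$

#### A.2.3 Proof of Lemma 3

Here $m=m_*+1$. The matrix $G_0$ has $K$ eigenvalues at least $\sigma^2$, and its other eigenvalues are zero. With $Y=\psi(G_0)$, the map $O=UY$ therefore satisfies $OO^*=I$.

The vectors $o_k=O^*(\mathbf 1_k/\sqrt{\alpha_k})$ are orthonormal, where $\mathbf 1_k$ is the indicator of type $k$. Direct substitution gives
$$YG_xY=\sum_kq_k(x)o_ko_k^\top\quad(x\ge1),\qquad YG_0e_1=\sum_k\sqrt{\alpha_k}\,o_k,$$
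$$o_k^\top YG_\to Yo_l=\sqrt{\alpha_k/\alpha_l}\,\bar P_{kl}.$$
The matrix $A=\sum_x\zeta_xYG_xY$ has eigenvectors $o_k$ with eigenvalues $\zeta\cdot q_k\in[1,2]$. Its other eigenvalues are zero.

Any two types differ by at least $2\Delta/M$ in some coordinate. Conditioning on the other coordinates of $\zeta$ gives
$$\Pr\big[|\zeta\cdot(q_k-q_l)|\le g\big]\le gM/\Delta.$$
With $g=\delta\Delta a^2/(2M)$, all these gaps exceed $g$ with probability at least $1-\delta/4$.

A Lipschitz function on $\mathbb R$ has the same Lipschitz constant on symmetric matrices in Frobenius norm. Hence $\|\hat Y-Y\|\le m\tau/\sigma^3$. We also have $\|Y\|,\|\hat Y\|\le1/\sigma$, and each $G_x$ and $G_\to$ has norm at most $m$. The estimates of $YG_xY$, $YG_\to Y$ and $YG_0e_1$ thus have errors at most $\tau'=4m^2\tau/\sigma^4$. The estimate of $A$ has error at most $2M\tau'$.

Take $M\tau'$ to be a sufficiently small multiple of $g\sqrt a$. Weyl's inequality shows that Step 3 selects exactly $K$ eigenvectors. The Davis–Kahan theorem puts them within $O(M\tau'/g)$ of $\pm o_k$. The signs are chosen correctly because $o_k^\top YG_0e_1\ge\sqrt a$.

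Finally, $\|YG_xY\|\le1$, $\|YG_\to Y\|\le a^{-1/2}$ and $\alpha_k\ge a$. All $\ell_1$ errors in Step 4 are therefore at most $(2M/a)^{O(1)}\tau'/g$. By (5), clipping and renormalizing at most doubles them. A tolerance $\tau=\Gamma^{-O(1)}$ makes them at most $\epsilon$. ∎

### A.3 Proofs for Sample Complexity

#### A.3.1 Proof of Proposition 1

**Part 1.** The standard comparison of Hellinger and total variation distances gives
$$\sum_x\sqrt{q_k(x)q_l(x)}\le\sqrt{1-\Delta^2}\qquad(k\ne l).$$
Maximum likelihood classification from $t$ independent choices therefore errs with probability at most $Ke^{-t\Delta^2/2}\le1/4$ under each type.

Its confusion matrix $C$ is column-stochastic with diagonal at least $3/4$. Hence
$$\Big\|\sum_kv_kq_k^{\otimes t}\Big\|_1\ge\|Cv\|_1\ge\tfrac12\|v\|_1.$$
Taking $t=\lceil2\Delta^{-2}\log(4K)\rceil$ and using $e^\rho<2$ bounds $\Lambda$.

**Part 2.** Fix any $d\ge1$ and put $b=\sqrt\rho/4$. For $u\in[-b,b]^d$, define a type on $2d$ items by
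$$q_u(i,\pm)=\frac{1\pm u_i}{2d}.$$
Then $\mathrm{TV}(q_u,q_{u'})=\|u-u'\|_1/(2d)$. An $\ell_1$ ball of radius $2d\Delta$ has volume at most $(4e\Delta)^d$. A maximal $\Delta$-separated set thus has at least $(\sqrt\chi/(8e))^d$ points.

Let $j=\lfloor\sqrt\chi/(32e^2)\rfloor\ge1$ and $s=jd$. Since
$$\binom{s+d}d\le(2ej)^d\le\Big(\frac{\sqrt\chi}{16e}\Big)^d,$$
we can select $K=\binom{s+d}d+1$ of these points. There is a vector $v$ on them, with $\|v\|_1=1$, that annihilates all polynomials in $u$ of degree at most $s$.

Put $t=\lceil s/\rho\rceil$, so that $etb^2\le s/2$. The density of $q_u^{\otimes t}$ relative to the uniform law is $\prod_{i=1}^t(1+\varepsilon_i)$. Here the $\varepsilon_i$ are independent, centered, linear in $u$, and bounded by $b$.

Terms of degree at most $s$ cancel against $v$. For each $u$, the remaining terms are orthogonal and have total squared $L^2$ norm at most
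$$\sum_{i>s}\binom tib^{2i}\le\sum_{i>s}(etb^2/i)^i\le2^{-s}.$$
So $\kappa_t\ge2^{s/2}$, while $e^{\rho t}\ge e^s$. Monotonicity gives $\Lambda\ge2^{s/2}$. The claim follows from $\log K\le\frac d2\log\chi$ and $s\ge d\sqrt\chi/(64e^2)$. ∎

#### A.3.2 Proof of Theorem 2

We may assume $\Lambda\ge2$, since at least one choice is always needed. Write $\|v\|_{(t)}=\|\sum_kv_kq_k^{\otimes t}\|_1$. This is nondecreasing in $t$, with $\|v\|_{(0)}=|\sum_kv_k|$.

Let $t\ge0$ be the largest integer with $e^{\rho t}<\Lambda$. By Definition 2, there is $v$ with $\|v\|_1=1$ and $\|v\|_{(t)}\le1/\Lambda$. For $t=0$, any unit vector with sum zero works. Subtract $\sum_kv_k$ from one coordinate and rescale. The resulting vector satisfies
$$\sum_kv_k=0,\qquad\|v\|_1=1,\qquad\|v\|_{(t)}\le4/\Lambda.$$

Set $\alpha_k^\pm=1/(2K)+\max\{\pm v_k,0\}$. These are probability vectors with difference $v$. In model $\pm$, draw the initial type from $\alpha^\pm$. After each choice, with probability $\rho$, redraw the type from $\alpha^\pm$.

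Reveal the redraw times to the learner. The data then come from independent spells, each with a geometric length and a single type. A spell is longer than $t$ with probability
$$(1-\rho)^t\le e^\rho/\Lambda\le2/\Lambda.$$
The two laws of a complete spell are thus at TV distance at most $\frac12(4/\Lambda+2/\Lambda)=3/\Lambda$.

Any data set with $N$ choices can be generated from $N$ independent spells, even if panel lengths are chosen adaptively. Success probability $2/3$ in both models requires $3N/\Lambda\ge1/3$. ∎

### A.4 Proof of Theorem 1

A minimizer in Definition 2 is at most $\lfloor\rho^{-1}\log\bar\Lambda\rfloor$. Monotonicity of $\kappa_t$ and Proposition 1 therefore give
$$n\ge1,\qquad\kappa_n\le\bar\Lambda,\qquad e^{\rho n}\le\bar\Lambda.$$

Algorithm 2 makes $\Gamma^{O(1)}$ calls to Algorithm 1. Each has length at most $2n+2$ and tolerance $\Gamma^{-O(1)}$, and each uses new decision makers. Divide a failure probability of $\delta/4$ among the calls. Theorem 4 then gives the stated time, sample size and panel length.

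Consider Step 1. Call a round *marked* if it is inaccurate, is settled, or doubles $\det(UU^*+\sigma^2I)$. If the algorithm halts, mark the remaining rounds. By Lemma 2, each round is marked with conditional probability at least $1/2$. Hence at least $m_*/4$ rounds are marked, except with probability $e^{-m_*/8}\le\delta/4$.

Every profile has norm at most $1$. The determinant is nondecreasing and lies between $\sigma^{2K}$ and $(\sigma^2+m_*+1)^K$. The number of doublings is therefore at most
$$K\log_2\Big(1+\frac{m_*+1}{\sigma^2}\Big)=O\Big(\bar K\log\frac{\bar KMnm_*}\xi\Big),$$
which is less than $m_*/4$ when $C_0$ is large enough.

With probability at least $1-\delta/2$, then, all estimates meet their tolerances and some round is settled. Lemma 1 gives $UU^*\succeq\sigma^2I$ in that round, and adding probes preserves this inequality. Lemma 3 completes the recovery guarantee.

The last statement of the theorem follows from Proposition 1 and $K\le1/a$. ∎

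### A.5 Proof of Theorem 3

**Part 1.** Apply Theorem 1 with $\bar\Lambda=2(8K)^4$, $\delta=1/3$ and $\epsilon=1/(100H)$. Couple the initial types, the $H-1$ transitions and the $H$ choices. Each coupling fails with probability at most $\epsilon/2$, so the TV distance is at most $H\epsilon$.

**Part 2.** Take two equally weighted types, with every entry of $P$ equal to $1/2$. Let their choice probability vectors be $(\frac12+u,\frac12-u)$ and $(\frac12-u,\frac12+u)$. For every $u\in[1/4,1/2]$, the choices are independent fair coin flips.

**Part 3.** We modify the parity automaton of Kearns et al. [1994] and Mossel and Roch [2005] so that its states become separated without revealing anything more.

Let $s\in\{0,1\}^d$ be the unknown parity. A *base state* is $(i,x,b)\in[d+1]\times\{0,1\}^2$. In each period it stays put with probability $2-2\rho$, and otherwise moves as follows.

- If $i<d$, draw a uniform bit $x'$ and go to $(i+1,x',b\oplus s_{i+1}x')$.
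- If $i=d$, go to $(d+1,y,0)$, where $y$ is $b$ flipped with probability $1/4$.
- If $i=d+1$, stay put.

With probability $1/2$, start at $(1,x,s_1x)$ for a uniform bit $x$. Otherwise start at a uniform base state.

A type is a base state $u=(i,x,b)$ together with a sign, which is redrawn uniformly in every period. Assign distinct rows $v_u$ of a Hadamard matrix of order $O(d)$ to the base states. Type $(u,\pm)$ picks a uniform column $j$ and chooses the item $(i,x,j,\pm v_u(j))$.

There are $K=8(d+1)$ types and $O(d^2)$ items. Every initial weight is at least $1/(2K)$. A type is kept with probability at least $(2-2\rho)/2=1-\rho$. Orthogonality of the rows gives separation at least $1/2$. The model is thus in the required class.

Because the sign is fresh in every period, the last two coordinates of each item are independent uniform noise. After a start of the first kind, the other coordinates spell out one noisy parity example at random speed. After a start of the second kind, they spell out uniform bits. We can therefore simulate panels from noisy parity examples without knowing $s$.

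Take $H=1+\lceil2d/(2\rho-1)\rceil$. By Markov's inequality, a chain started in layer $1$ reaches layer $d+1$ within this horizon with probability at least $1/2$. Let $E_{x,y}$ be the event that the first two coordinates of the first $H$ choices, with consecutive repeats merged, read
$$(1,x_1),\dots,(d,x_d),(d+1,y).$$
These events are disjoint. Starts of the second kind contribute equally to both labels. So, for every $x\in\{0,1\}^d$,
$$\Pr[E_{x,\,s\cdot x}]-\Pr[E_{x,\,1\oplus s\cdot x}]\ge2^{-d}/8,$$
where inner products are taken modulo $2$.

Under the fitted HMM, each such probability can be computed in polynomial time by dynamic programming. Let $\hat s(x)$ be the label with the larger fitted probability. The errors over all these events sum to at most $2/100$. Hence $\hat s(x)\ne s\cdot x$ for at most a $0.16$ fraction of $x$.

For uniform $x$, it follows that $\hat s(x)\oplus\hat s(x\oplus e_i)=s_i$ with probability at least $0.68$. Majority votes recover $s$. ∎

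## B Counterfactual Shares for Pricing

Suppose all types share a known price coefficient $b$. Changing the price of each item $x$ by $d_x$ multiplies its logit weight by $\omega_x\propto e^{-bd_x}$. Scale these factors into $[\omega_0,1]$. The resulting first-period share of item $j$ is
$$g_j(\omega)=\mathbb E\left[\frac{\omega_jq_{S_1}(j)}{\sum_x\omega_xq_{S_1}(x)}\right].$$

**Corollary 1.** *Let the types have any distribution, with no finiteness or separation assumption. Suppose each decision maker follows a time-homogeneous Markov kernel with switching probability at most $\rho\le(1-\gamma)/2$. For any given $j$ and $\omega\in[\omega_0,1]^M$, the share $g_j(\omega)$ can be estimated within $\epsilon$, with probability $1-\delta$, from*
$$(2/\epsilon)^{O_\gamma(1+\rho/\omega_0)}\log(2/\delta)$$
*panels of length $O_\gamma(\omega_0^{-1}\log(2/\epsilon))$, all observed at the original prices.*

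**Proof.** In a frozen panel of length $L=\lceil\omega_0^{-1}\log(2/\epsilon)\rceil$, accept each choice $x$ independently with probability $\omega_x$. Let $\phi$ indicate that the first accepted choice is $j$.

For an infinite frozen panel, this indicator has mean $g_j(\omega)$. Truncating at $L$ changes the mean by at most $(1-\omega_0)^L\le\epsilon/2$. Apply Theorem 4 with $\tau=\epsilon/2$. ∎
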